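# A short proof of uniform-in-time propagation of chaos for the mean-field Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suzuki, Nitanda and Wu (2023) showed that a two-layer network of width $N$, trained by noisy gradient descent with a super-quadratic regularizer, stays within weak error $\mathcal O(1/N)$ of its infinite-width limit for all time. We give a short proof of this theorem under the same assumptions. The usual free-energy argument, started from a suitable initial estimate, shows that the mean-field flow contracts the bounded-Lipschitz distance to equilibrium. Differentiating this inequality at the equilibrium and applying the chain rule gives exponential decay of the derivatives of the flow at every measure. Replacing the particles one at a time then yields the $\mathcal O(1/N)$ bound. The proof needs no isoperimetry of the evolving law, no estimates for linearized equations, and no master equation.

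## 1 INTRODUCTION

**Wide networks as particle systems.** In the mean-field scaling, a two-layer network with neurons $x_1,\dots,x_N\in\mathbb R^d$ computes
$$f_{\mu^N}(z)=\int h_z\,\mathrm d\mu^N,\qquad \mu^N=\frac1N\sum_{i=1}^N\delta_{x_i}.$$
Noisy gradient descent turns the neurons into interacting diffusions. Their limit as $N\to\infty$ is the mean-field Langevin dynamics (Mei et al., 2018; Hu et al., 2019), which converges exponentially fast to the minimizer of an entropy-regularized risk (Nitanda et al., 2022; Chizat, 2022).

**Error bounds that are uniform in time.** To use this convergence at finite width, one needs a particle error that does not grow during training. Suzuki, Nitanda and Wu (2023), henceforth SNW, obtained a weak error of order $1/N$ at all times, for any strength of interaction. The hard part is the decay of the second derivative of the flow with respect to its initial law. SNW first transfer a logarithmic Sobolev inequality (LSI) to the evolving law, using ultracontractivity of a time-inhomogeneous semigroup. They then combine a Bismut formula, energy estimates for two linearized equations, and a conditioning argument that removes an extra factor of $N$.

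### 1.1 OUR CONTRIBUTIONS

We show that this decay follows from convergence to equilibrium. Let $S_t$ be the mean-field flow and $\mu^*$ its equilibrium.

**Theorem** (informal). *Under the assumptions of SNW, the first two derivatives of $S_t$ decay exponentially, uniformly over all initial laws. For smooth $\Phi$, $\ \sup_{t\ge0}|\mathbb E[\Phi(\mu_t^N)-\Phi(S_t\mu_0^N)]|=\mathcal O(1/N)$.*

- The only long-time estimate that requires analysis is $\|S_t\mu-\mu^*\|\le Ce^{-\alpha\lambda t}\|\mu-\mu^*\|$, where $\alpha$ is an LSI constant and $\lambda$ the temperature. The same norm appears on both sides, and $S_t$ is smooth in that norm. The derivative bounds then follow by calculus (Lemma 3).
- We recover both assertions of Theorem 2 of SNW and their consequences. The decay rate improves from $\alpha\lambda/2$ to $\alpha\lambda$, and the initial law need not have bounded support.
- No result of SNW is used. Besides textbook tools, we use three classical facts about linear diffusions and log-concave measures, stated in Appendix B.1.

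Appendix A compares this proof with related work and records where its ingredients come from.

## 2 PRELIMINARIES

Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$, and write $\mu(\phi)=\int\phi\,\mathrm d\mu$. Given data $(z_j,y_j)_{j=1}^n$ and a loss $\ell$, put $h_j=h_{z_j}$ and $\ell_j=\ell(\cdot,y_j):\mathbb R\to\mathbb R$. For $\lambda_1,\lambda>0$ and a regularizer $r$, define
$$F(\mu)=\frac1n\sum_{j=1}^n\ell_j(\mu(h_j))+\lambda_1\mu(r),\qquad \mathcal L(\mu)=\frac1n\sum_{j=1}^n\ell_j(\mu(h_j))+\lambda\,\mathrm{KL}(\mu,\nu_r),$$
where $\nu_r\propto e^{-\lambda_1r/\lambda}$. Up to an additive constant, $\mathcal L(\mu)=F(\mu)+\lambda\int\mu\log\mu$.

Let $E=C_b^1(\mathbb R^d)$, with $\|\phi\|_E=\max\{\|\phi\|_\infty,\|\nabla\phi\|_\infty\}$. We measure distances in the dual norm
$$\|q\|=\sup\{|q(\phi)|:\|\phi\|_E\le1\}.$$
Let $\mathcal M$ be the closure of the finite signed measures in $E^*$, and let $\mathcal M_0=\{q\in\mathcal M:q(1)=0\}$. The set $\mathcal P$ is a convex subset of the unit ball of $\mathcal M$. We have $\|\delta_x-\delta_y\|\le|x-y|$ and $\|q\|\le\|q\|_{\rm TV}:=\sup_{\|\phi\|_\infty\le1}|q(\phi)|$. Operators act on measures from the right: $(qP)(\phi)=q(P\phi)$.

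## 3 MEAN-FIELD LANGEVIN DYNAMICS

**The continuous dynamics.** Set
$$b(x,\mu)=\frac1n\sum_{j=1}^n\ell_j'(\mu(h_j))\nabla h_j(x)+\lambda_1\nabla r(x).$$
The mean-field Langevin dynamics is
$$\mathrm dX_t=-b(X_t,\mu_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_t,\qquad\mu_t=\mathrm{Law}(X_t).\tag{1}$$
We write $\mu_t=S_t\mu_0$, which is $m(t,\mu_0)$ in SNW.

**The particle system.** With independent Brownian motions $W^i$, independent of the initial positions, the particles follow
$$\mathrm d\hat X_t^i=-b(\hat X_t^i,\mu_t^N)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_t^i,\qquad\mu_t^N=\frac1N\sum_{i=1}^N\delta_{\hat X_t^i}.\tag{2}$$

## 4 ASSUMPTIONS AND THE LOGARITHMIC SOBOLEV INEQUALITY

The hypotheses of SNW are in force throughout.

**Assumption 1.** *The functions $h_j,\ell_j,r$ are smooth, and there are $B,c_r,C_r,\delta>0$ such that:*

1. *Each $\ell_j$ is convex.*
2. *The functions $h_j,\nabla h_j,\nabla^2h_j$ are bounded by $B$. So are $\ell_j,\ell_j',\ell_j''$ at the points $\mu(h_j)$, $\mu\in\mathcal P$.*
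3. *$c_r|x|^{2+\delta}\le r(x)\le C_r(1+|x|^{2+\delta})$, $\ x\cdot\nabla r(x)\ge c_r|x|^{2+\delta}$, and $0\preceq\nabla^2r(x)\preceq C_r(1+|x|^\delta)I$.*

It follows that $b$ grows polynomially in $x$ and that, for $\mu,\nu\in\mathcal P$,
$$\nabla_xb\succeq-B^2I,\qquad|b(x,\mu)-b(x,\nu)|\le B^3\|\mu-\nu\|,\qquad x\cdot b(x,\mu)\ge\lambda_1c_r|x|^{2+\delta}-B^2|x|.\tag{3}$$
In particular, (2) has a unique global solution, which is a Markov process.

**Proximal Gibbs distribution.** For $\mu\in\mathcal P$, let $p_\mu$ be the probability density proportional to $\exp\big(-\frac1{\lambda n}\sum_j\ell_j'(\mu(h_j))h_j\big)\nu_r$. Thus $b(\cdot,\mu)=-\lambda\nabla\log p_\mu$. The exponent is bounded by $B^2/\lambda$, so Fact 1 in Appendix B.1 gives $\alpha>0$ such that every $p_\mu$ satisfies the LSI
$$\mathrm{KL}(\nu,p_\mu)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{\nu}{p_\mu}\Big|^2\mathrm d\nu.\tag{4}$$
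From now on, $\alpha$ is any constant with this property. The next statement is the entropy sandwich of Nitanda et al. (2022) and Chizat (2022).

**Proposition 1.** *There is $\mu^*\in\mathcal P$ with $\mu^*=p_{\mu^*}$. Whenever $\mathcal L(\mu)<\infty$,*
$$\lambda\mathrm{KL}(\mu,\mu^*)\le\mathcal L(\mu)-\mathcal L(\mu^*)\le\min\big\{\lambda\mathrm{KL}(\mu,p_\mu),\ \lambda\mathrm{KL}(\mu,\mu^*)+B^3\|\mu-\mu^*\|^2\big\}.\tag{5}$$
*In particular, $\mu^*$ is the unique minimizer of $\mathcal L$.*

*Proof.* For $y\in[-B,B]^n$, let $\pi_y\propto\exp(-\frac1{\lambda n}\sum_j\ell_j'(y_j)h_j)\nu_r$. Brouwer's theorem gives a fixed point of $y\mapsto(\pi_y(h_j))_j$, and we take $\mu^*=\pi_y$ at that point. By the definition of $p_\mu$,
$$\mathcal L(\nu)-\mathcal L(\mu)=\lambda\mathrm{KL}(\nu,p_\mu)-\lambda\mathrm{KL}(\mu,p_\mu)+\frac1n\sum_j\big[\ell_j(\nu(h_j))-\ell_j(\mu(h_j))-\ell_j'(\mu(h_j))\,(\nu-\mu)(h_j)\big].$$
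The last term lies between $0$ and $B^3\|\nu-\mu\|^2$. Apply this with $(\nu,\mu)$ replaced by $(\mu,\mu^*)$ and by $(\mu^*,\mu)$. $\square$

Let $P_t$ be the linear semigroup with generator $\lambda\Delta-b(\cdot,\mu^*)\cdot\nabla$. It leaves $\mu^*$ invariant, so $\mu^*$ is also stationary for (1).

## 5 CONVERGENCE GUARANTEE AT FINITE WIDTH

Let $\Phi:\mathcal P\to\mathbb R$ have jointly continuous first and second variations $\frac{\delta\Phi}{\delta\mu}(\mu)(x)$ and $\frac{\delta^2\Phi}{\delta\mu^2}(\mu)(x,y)$. Assume that these functions, and their derivatives of order at most one in each space variable, are continuous in space and bounded uniformly in $\mu$. SNW assume bounded derivatives up to order two in each variable, so their class is included.

Integration against the two variations defines a linear form $D\Phi(\mu)$ and a bilinear form $D^2\Phi(\mu)$ on $\mathcal M_0$, both bounded uniformly in $\mu$. Taylor's formula on a segment of $\mathcal P$ gives
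$$|\Phi(\nu)-\Phi(\mu)|\le C\|\nu-\mu\|,\qquad|\Phi(\nu)-\Phi(\mu)-D\Phi(\mu)(\nu-\mu)|\le C\|\nu-\mu\|^2.\tag{6}$$

The constant $C$ may change from line to line. It depends only on $d,\lambda,\lambda_1,B,r,\alpha$, the bounds on $\Phi$, and
$$R:=1+2\max_j\sup_{|y|\le4B}\big(|\ell_j'(y)|+|\ell_j''(y)|+|\ell_j'''(y)|\big).$$
It never depends on $N$, on time, or on the initial condition.

As in SNW, put $\mathcal U(t,\mu)=\Phi(S_t\mu)$ and split the error as
$$\mathbb E[\Phi(\mu_t^N)]-\Phi(\mu^*)=\underbrace{\mathbb E[\mathcal U(t,\mu_0^N)]-\Phi(\mu^*)}_{\rm(I)}+\underbrace{\mathbb E[\mathcal U(0,\mu_t^N)-\mathcal U(t,\mu_0^N)]}_{\rm(II)}.$$
Both bounds use the regularity of the flow over bounded time intervals, which Appendix B.2 obtains from the contraction principle.

**Lemma 1** (Finite-time regularity). *Equation (1) is well posed for every initial law. Each $S_t$ extends to a mass-preserving $C^2$ map from a neighborhood of $\mathcal P$ in $\mathcal M$ into $\mathcal M$. For every $T<\infty$, the derivatives $DS_t(\mu)$ and $D^2S_t(\mu)$ are bounded uniformly over $t\le T$ and $\mu\in\mathcal P$.*

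We always restrict these derivatives to $\mathcal M_0$, and they then take values in $\mathcal M_0$. The restrictions do not depend on the extension, because $\mathcal P$ is convex and $\mathcal P-\mu$ spans a dense subspace of $\mathcal M_0$.

### 5.1 THE ERGODICITY TERM (I)

After a fixed time, the relative entropy is at most quadratic in the initial distance to $\mu^*$.

**Lemma 2.** *For all $\mu\in\mathcal P$, $\ \mathrm{KL}(S_3\mu,\mu^*)\le C\|\mu-\mu^*\|^2$. Moreover, every moment of $S_t\mu$ is bounded uniformly over $t\ge1$ and $\mu\in\mathcal P$.*

The proof is in Appendix B.3. It is the only place where $\delta>0$ is needed.

**Theorem 1** (Contraction toward equilibrium). *For all $\mu\in\mathcal P$ and $t\ge0$,*
$$\|S_t\mu-\mu^*\|\le Ce^{-\alpha\lambda t}\|\mu-\mu^*\|.\tag{7}$$
*Consequently $|{\rm(I)}|\le Ce^{-\alpha\lambda t}$.*

*Proof.* For $t\le3$, use Lemma 1 and $S_t\mu^*=\mu^*$. For $t\ge3$, let $\mu_t=S_t\mu$ and $G(t)=\mathcal L(\mu_t)-\mathcal L(\mu^*)$. Lemma 2 and (5) give $G(3)\le C\|\mu-\mu^*\|^2$.

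The laws solve $\partial_t\mu_t=\nabla\cdot(\mu_tv_t)$, where $v_t=b(\cdot,\mu_t)+\lambda\nabla\log\mu_t=\lambda\nabla\log(\mu_t/p_{\mu_t})$. Lemma 2 verifies the hypotheses of Fact 3 (Appendix B.1), which gives the derivative of the entropy. Its moment bounds also justify $\frac{\mathrm d}{\mathrm dt}F(\mu_t)=-\mu_t(b\cdot v_t)$. Adding these and using (4) and (5), we get for almost every $t\ge3$
$$G'(t)=-\mu_t(|v_t|^2)\le-2\alpha\lambda^2\,\mathrm{KL}(\mu_t,p_{\mu_t})\le-2\alpha\lambda\,G(t).$$
By Pinsker's inequality and (5), $\|\mu_t-\mu^*\|^2\le2G(t)/\lambda\le Ce^{-2\alpha\lambda t}\|\mu-\mu^*\|^2$. The bound on (I) follows from (6) and $\|\mu-\mu^*\|\le2$. $\square$

### 5.2 THE PROPAGATION OF CHAOS TERM (II)

**Derivative decay from the chain rule.** The following lemma replaces the analysis of the linearized equations.

**Lemma 3.** *For all $\mu\in\mathcal P$ and $t\ge0$, in operator norm on $\mathcal M_0$,*
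$$\|DS_t(\mu)\|+\|D^2S_t(\mu)\|\le Ce^{-\alpha\lambda t}.$$

*Proof.* Let $\theta=e^{-\alpha\lambda}$ and $J=DS_1(\mu^*)$, so that $DS_k(\mu^*)=J^k$ for integers $k\ge0$.

*At the equilibrium.* Suppose $q\in\mathcal M_0$ has a bounded, compactly supported density. Since $\mu^*$ has a positive continuous density, $\mu^*+\epsilon q\in\mathcal P$ for small $\epsilon>0$. Apply (7) to this measure, divide by $\epsilon$, and let $\epsilon\to0$:
$$\|J^kq\|\le C\theta^k\|q\|.$$
Such $q$ are dense in $\mathcal M_0$, by truncation and mollification, so the bound holds on all of $\mathcal M_0$. Hence $\|q\|_*=\sup_{k\ge0}\theta^{-k}\|J^kq\|$ is an equivalent norm, in which $\|J\|_*\le\theta$.

*At any measure.* Let $\mu_j=S_j\mu$. Lemma 1 and (7) give $\|DS_1(\mu_j)-J\|_*\le C\|\mu_j-\mu^*\|\le C\theta^j$. Therefore
$$\|DS_k(\mu)\|_*\le\prod_{j=0}^{k-1}\|DS_1(\mu_j)\|_*\le\theta^k\prod_{j\ge0}(1+C\theta^{j-1})\le C\theta^k.$$

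*Second derivative.* The chain rule gives
$$D^2S_k(\mu)[q,q']=\sum_{j=0}^{k-1}DS_{k-j-1}(\mu_{j+1})\,D^2S_1(\mu_j)\big[DS_j(\mu)q,\ DS_j(\mu)q'\big].$$
Thus $\|D^2S_k(\mu)\|\le C\sum_{j<k}\theta^{k-j-1}\theta^{2j}\le C\theta^k$. For general $t$, write $S_t=S_{t-\lfloor t\rfloor}\circ S_{\lfloor t\rfloor}$ and use Lemma 1. $\square$

**The particle error over a short time.** Over a short time the particles are almost independent, so they can be replaced by their laws one at a time. Appendix C proves the resulting estimate.

**Lemma 4.** *Let $\Psi:\mathcal P\to\mathbb R$. Suppose there are $M\ge0$ and bounded linear forms $\Lambda_\mu$ on $\mathcal M_0$ such that, for all $\mu,\nu\in\mathcal P$,*
$$|\Psi(\nu)-\Psi(\mu)|\le M\|\nu-\mu\|,\qquad|\Psi(\nu)-\Psi(\mu)-\Lambda_\mu(\nu-\mu)|\le M\|\nu-\mu\|^2.\tag{8}$$

*(a) If $Y^1,\dots,Y^N$ are independent with laws $\nu^1,\dots,\nu^N$, then*
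$$\Big|\mathbb E\Psi\Big(\frac1N\sum_i\delta_{Y^i}\Big)-\Psi\Big(\frac1N\sum_i\nu^i\Big)\Big|\le\frac M{N^2}\sum_i\mathbb E\|\delta_{Y^i}-\nu^i\|^2.$$

*(b) For deterministic initial positions and $0<\epsilon\le1$,*
$$|\mathbb E\Psi(\mu_\epsilon^N)-\Psi(S_\epsilon\mu_0^N)|\le CM\epsilon\,(N^{-1}+\sqrt\epsilon).$$

**Theorem 2** (Uniform propagation of chaos). *Under Assumption 1:*

*(i) For all $t>0$, $\mu\in\mathcal P$, $x,y\in\mathbb R^d$ and $1\le i\le d$, the following derivative exists and satisfies*
$$\Big|\partial_{x_i}\partial_{y_i}\frac{\delta^2\mathcal U}{\delta\mu^2}(t,\mu)(x,y)\Big|\le Ce^{-\alpha\lambda t}.$$

*(ii) For every $N\ge1$ and every law of the initial positions,*
$$\sup_{t\ge0}\big|\mathbb E[\mathcal U(0,\mu_t^N)-\mathcal U(t,\mu_0^N)]\big|\le\frac CN.$$

Part (i), applied at time $t-s$ with $\mu=\mu_s^N$ and $y=x$ and then integrated, gives the first assertion of Theorem 2 of SNW. Part (ii) gives the second.

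*Proof.* (i) By the chain rule, $\frac{\delta^2\mathcal U}{\delta\mu^2}(t,\mu)(x,y)$ equals $H[\delta_x-\mu,\delta_y-\mu]$, up to terms depending on only one of $x$ and $y$, where
$$H[q,q']=D^2\Phi(S_t\mu)\big[DS_t(\mu)q,DS_t(\mu)q'\big]+D\Phi(S_t\mu)\,D^2S_t(\mu)[q,q'].\tag{9}$$
Lemma 3 gives $\|H\|\le Ce^{-\alpha\lambda t}$. The mixed difference quotients are $H[q^x_\epsilon,q^y_{\epsilon'}]$, where $q^x_\epsilon=(\delta_{x+\epsilon e_i}-\delta_x)/\epsilon$ has norm at most $1$. They are therefore bounded by $Ce^{-\alpha\lambda t}$. Appendix D checks that they converge.

(ii) By conditioning, we may take the initial positions to be deterministic. Lemma 3 and Taylor's formula give
$$\|S_u\nu-S_u\mu\|\le Ce^{-\alpha\lambda u}\|\nu-\mu\|,\qquad\|S_u\nu-S_u\mu-DS_u(\mu)(\nu-\mu)\|\le Ce^{-\alpha\lambda u}\|\nu-\mu\|^2.$$
Together with (6), this shows that $\Psi=\mathcal U(u,\cdot)$ satisfies (8) with $M=Ce^{-\alpha\lambda u}$ and $\Lambda_\mu=D\Phi(S_u\mu)DS_u(\mu)$.

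Fix $t>0$ and an integer $K\ge t$, and let $\epsilon=t/K$. Since $\mathcal U(u,S_\epsilon\mu)=\mathcal U(u+\epsilon,\mu)$,
$${\rm(II)}=\sum_{k=0}^{K-1}\mathbb E\big[\mathcal U(k\epsilon,\mu^N_{t-k\epsilon})-\mathcal U(k\epsilon,S_\epsilon\mu^N_{t-(k+1)\epsilon})\big].$$
Apply the Markov property at time $t-(k+1)\epsilon$ and Lemma 4(b) to each term:
$$|{\rm(II)}|\le C(N^{-1}+\sqrt\epsilon)\sum_{k\ge0}\epsilon e^{-\alpha\lambda k\epsilon}\le C(N^{-1}+\sqrt\epsilon)\Big(\epsilon+\frac1{\alpha\lambda}\Big).$$
Let $K\to\infty$. $\square$

### 5.3 COMBINING THE TWO BOUNDS

**Corollary 1.** *For all $t\ge0$, all $N\ge1$ and any initialization,*
$$|\mathbb E\Phi(\mu_t^N)-\Phi(\mu^*)|\le\frac CN+Ce^{-\alpha\lambda t}.$$
*If the initial positions are i.i.d. with law $\mu_0\in\mathcal P$, then also*
$$|\mathbb E\Phi(\mu_t^N)-\Phi(S_t\mu_0)|\le\frac CN,\qquad\mathbb E\big[(f_{\mu_t^N}(z)-f_{S_t\mu_0}(z))^2\big]\le\frac{C\|h_z\|_E^2}N$$
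*for every $z$ with $h_z\in E$. The last bound holds for any initialization if $S_t\mu_0$ is replaced by $S_t\mu_0^N$.*

*Proof.* The first bound combines Theorems 1 and 2. For i.i.d. initial positions, Lemma 4(a) gives $|\mathbb E\,\mathcal U(t,\mu_0^N)-\mathcal U(t,\mu_0)|\le Ce^{-\alpha\lambda t}/N$. With Theorem 2(ii), this proves the second bound.

For the third, normalize $\|h_z\|_E=1$ and take $\Phi(\mu)=(\mu(h_z)-c)^2$ with $c=f_{S_t\mu_0}(z)$. The bounds on this $\Phi$ are uniform over $|c|\le1$. For the last statement, condition on the initial positions, take $c=f_{S_t\mu_0^N}(z)$, and use Theorem 2(ii). $\square$

This contains the informal theorem and Corollaries 2 and 7 of SNW.

## 6 CONCLUSION

The uniform $\mathcal O(1/N)$ weak error rests on two properties of the mean-field flow in a single norm: it is twice differentiable over bounded times, and it contracts toward its equilibrium. Convexity of the loss and the LSI are used only for the second property.

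**Limitations and future directions.** We have not optimized the constants, which can be very large at low temperature. Like the original theorem, the result concerns continuous time and excludes quadratic regularization. In the quadratic case the moment bound of Lemma 2 depends on the initial law, so an extension would probably need a weighted norm.

## REFERENCES

- L. Ambrosio, N. Gigli and G. Savaré (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser.
- M. Arnese and D. Lacker (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- S. Bobkov (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- V. Bogachev, N. Krylov, M. Röckner and S. Shaposhnikov (2015). *Fokker–Planck–Kolmogorov Equations.* AMS.
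- S. Chan-ashing and Q. Cormier (2026). Metastable confinement of particle systems near linearly stable McKean–Vlasov equilibria. arXiv:2610.13655.
- F. Chen, Z. Ren and S. Wang (2022). Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
- S. Chewi, A. Nitanda and M. Zhang (2024). Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
- L. Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR.*
- Q. Cormier (2025). On the stability of the invariant probability measures of McKean–Vlasov equations. *Ann. Inst. H. Poincaré Probab. Statist.*
- F. Delarue and A. Tse (2021). Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.
- N. Gast (2017). Expected values estimated via mean-field approximation are $1/N$-accurate. *Proc. ACM Meas. Anal. Comput. Syst.* 1.
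- R. Holley and D. Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- K. Hu, Z. Ren, D. Šiška and Ł. Szpruch (2019). Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769.
- B. Jourdain and A. Tse (2020). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting particle systems. arXiv:2002.01458.
- O. Ladyženskaja, V. Solonnikov and N. Ural'ceva (1968). *Linear and Quasi-linear Equations of Parabolic Type.* AMS.
- S. Mei, A. Montanari and P.-M. Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.
- S. Mischler, C. Mouhot and B. Wennberg (2015). A new approach to quantitative propagation of chaos for drift, diffusion and jump processes. *Probab. Theory Related Fields* 161.
- A. Nitanda (2024). Improved particle approximation error for mean field neural networks. arXiv:2405.15767.
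- A. Nitanda, D. Wu and T. Suzuki (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS.*
- M. Röckner and F.-Y. Wang (2003). Supercontractivity and ultracontractivity for (non-symmetric) diffusion semigroups on manifolds. *Forum Math.* 15.
- T. Suzuki, A. Nitanda and D. Wu (2023). Uniform-in-time propagation of chaos for the mean-field gradient Langevin dynamics. *ICLR.*
- A.-S. Sznitman (1991). Topics in propagation of chaos. *Lecture Notes in Math.* 1464.
- F.-Y. Wang (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109.
- L. Ying (2018). On the approximation error of mean-field models. *Stochastic Systems* 8.

# Appendix

## A ADDITIONAL RELATED WORKS

### A.1 OTHER UNIFORM-IN-TIME BOUNDS

Chen et al. (2022) and Nitanda (2024) work with the free energy of the joint law of the particles, and Chewi et al. (2024) prove an LSI for the stationary joint law that is uniform in $N$. These methods cover quadratic regularization. They bound entropy or squared Wasserstein distance per particle by quantities of the form $C/N+Ce^{-ct}$. Such a bound does not directly give Theorem 2: its second term does not vanish as $N\to\infty$, and passing to a general observable costs a square root.

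Arnese and Lacker (2026) obtain sharp uniform bounds on the marginals, assuming displacement convexity and a small interaction. The only earlier proof of the $\mathcal O(1/N)$ weak error under Assumption 1 that we know of is the one in SNW.

### A.2 ORIGINS OF THE INGREDIENTS

Bounding the particle error through derivatives of the limiting flow is the method of Mischler et al. (2015) and Delarue and Tse (2021), among others. For H-stable interactions on the torus, Delarue and Tse already reduce the problem to the linearization at equilibrium, which they then analyze directly. For finite-dimensional mean-field models, Gast (2017) and Ying (2018) derive error bounds from exponential stability of an attractor. Lemma 3 is a Banach-space version of that principle.

Chan-ashing and Cormier (2026, Proposition 9) prove that local exponential stability and linear stability are equivalent for pair interactions with globally Lipschitz drift. The Duhamel formula around the equilibrium diffusion is also used by Cormier (2025).

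The dissipation argument in Theorem 1 is due to Nitanda et al. (2022) and Chizat (2022). Deriving ultracontractivity from a Harnack inequality and a Gaussian moment follows Röckner and Wang (2003). SNW had the idea of using ultracontractivity in this problem; here it is needed only for the time-homogeneous semigroup $P_t$. Lemma 4 combines synchronous coupling (Sznitman, 1991) with Lindeberg's replacement, which Jourdain and Tse (2020) apply to functionals of empirical measures.

Our contribution is to prove (7) globally for this model, in a norm in which the flow is smooth, and to show that it suffices for the whole theorem.

## B BASIC PROPERTIES OF THE FLOW

### B.1 CLASSICAL FACTS

**Fact 1** (Wang, 1997; Bobkov, 1999; Holley and Stroock, 1987). A log-concave probability measure $\nu$ with $\nu(e^{c|x|^2})<\infty$ for some $c>0$ satisfies an LSI. If $\nu$ has LSI constant $\alpha_0$, then the probability measure proportional to $e^g\nu$ has LSI constant at least $\alpha_0e^{-(\sup g-\inf g)}$.

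**Fact 2** (Bakry et al., 2014, Theorems 4.7.2 and 5.6.1; Wang, 1997). Let $P_t$ have generator $\lambda\Delta-\nabla U\cdot\nabla$, with $U$ smooth and $\nabla^2U\succeq-B^2I$. There are $C,c>0$, depending only on $B$ and $\lambda$, such that for $0<t\le1$
$$\|P_t\phi\|_E\le e^{B^2t}\|\phi\|_E,\qquad\|P_t\phi\|_E\le Ct^{-1/2}\|\phi\|_\infty,\tag{10}$$
$$(P_1\phi(x))^2\le e^{c|x-y|^2}P_1(\phi^2)(y).\tag{11}$$
Here $\phi\in E$ in the first inequality, and $\phi$ is bounded and continuous in the other two. By (3), this applies to the semigroup of Section 4.

**Fact 3** (de Bruijn's identity; Bogachev et al., 2015, Theorem 7.4.1, with the chain rule of Ambrosio et al., 2005, Sections 10.1.2 and 10.4). Let $(\mu_t)_{t\in[t_0,t_1]}$ be a weakly continuous curve of probability measures solving $\partial_t\mu_t=\lambda\Delta\mu_t+\nabla\cdot(b_t\mu_t)$. Suppose that the second moments are bounded, $\int\mu_t(|b_t|^2)\,\mathrm dt<\infty$, and $\mu_{t_0}$ has finite entropy. Then $\int\mu_t(|\nabla\log\mu_t|^2)\,\mathrm dt<\infty$, the entropy is absolutely continuous in $t$, and almost everywhere
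$$\frac{\mathrm d}{\mathrm dt}\int\mu_t\log\mu_t=-\mu_t\big(\nabla\log\mu_t\cdot(b_t+\lambda\nabla\log\mu_t)\big).$$

### B.2 PROOF OF LEMMA 1

**Freezing the coefficients.** Let $\tau\le1$ be small, and give $A=C([0,\tau];\mathbb R^n)$ the norm $\|a\|=\max_{j,s}|a_j(s)|$. For $a\in A$, define
$$V_s\phi=-\frac1n\sum_ja_j(s)\nabla h_j\cdot\nabla\phi,\qquad\text{so that}\quad\|V_s\phi\|_\infty\le B\|a\|\,\|\phi\|_E.$$
Let $Q_t^a\phi(x)=\mathbb E\phi(X_t)$, where $X$ starts at $x$ and has generator $\lambda\Delta-b(\cdot,\mu^*)\cdot\nabla+V_s$. Itô's formula for $P_{t-s}\phi(X_s)$ gives
$$Q_t^a\phi=P_t\phi+\int_0^tQ_s^aV_sP_{t-s}\phi\,\mathrm ds$$
for bounded continuous $\phi$. By (10), the remainder after $k$ iterations is at most $(C\sqrt\tau\|a\|)^k\|\phi\|_\infty$. For $\|a\|<2R$ and $\tau$ small, it follows that
$$Q_t^a=P_t+\sum_{k\ge1}\int_{0<s_1<\dots<s_k<t}(P_{s_1}V_{s_1})(P_{s_2-s_1}V_{s_2})\cdots(P_{s_k-s_{k-1}}V_{s_k})P_{t-s_k}\,\mathrm ds,\tag{12}$$
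where the integrals are taken pointwise in $x$.

By (10), $\|P_uV_s\|_{E\to E}\le Cu^{-1/2}\|a\|$. So the $k$th term of (12) comes from a $k$-linear map of $a$, with values in the bounded operators on $E$ and norm at most $e^{B^2\tau}(C\sqrt\tau)^k$. Thus (12) is a convergent power series in $a$, uniformly in $t\le\tau$. For $\tau$ small and $\|a\|<2R$,
$$\|Q_t^a\|_{E\to E}\le2,\qquad\|D_aQ_t^a\|+\|D_a^2Q_t^a\|\le C\sqrt\tau.$$

**The fixed point.** For $\mu\in\mathcal M$, we have $\mu Q_t^a\in\mathcal M$, and $t\mapsto\mu(Q_t^ah_j)$ is continuous. Both statements are clear for signed measures and pass to the closure. For $\|\mu\|<2$, define $\Gamma(a,\mu)\in A$ by
$$\Gamma(a,\mu)_j(t)=\ell_j'\big(\mu(Q_t^ah_j)\big)-\ell_j'\big(\mu^*(h_j)\big).$$
The arguments of $\ell_j'$ lie in $[-4B,4B]$. Hence $\Gamma$ is $C^2$ with bounded first and second derivatives, $\|\Gamma\|\le R$, and $\|D_a\Gamma\|\le C\sqrt\tau\le1/2$ for $\tau$ small.

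The contraction principle gives a unique fixed point $a(\mu)$ in the ball $\|a\|\le R$. Since $\|(I-D_a\Gamma)^{-1}\|\le2$, the implicit function theorem shows that $a(\cdot)$ is $C^2$ with bounded first and second derivatives.

For $\mu\in\mathcal P$, the equation $a=\Gamma(a,\mu)$ says that the frozen diffusion started from $\mu$ solves (1). Conversely, any solution of (1) yields such a fixed point. So (1) is well posed on $[0,\tau]$, and
$$S_t\mu=\mu Q_t^{a(\mu)}.$$
This formula defines the required extension for $t\le\tau$. It preserves mass because $Q_t^a1=1$. Since $S_t$ maps $\mathcal P$ into itself, composing at most $\lceil T/\tau\rceil$ such maps proves the lemma. $\square$

### B.3 PROOF OF LEMMA 2

**A Gaussian moment.** Let $c$ be the constant in (11), let $p=1+2/\delta$, and put $w(t,x)=\exp(ct^p|x|^2)$. Write $u=t^{1/\delta}|x|$, so that $t^{p-1}|x|^2=u^2$ and $t^p|x|^{2+\delta}=u^{2+\delta}$. For $t\le1$ and any $\nu\in\mathcal P$, (3) gives
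$$\frac{(\partial_t+\lambda\Delta-b(\cdot,\nu)\cdot\nabla)w}{w}\le C(1+u^2)-2c\lambda_1c_ru^{2+\delta}\le C.$$
So $e^{-Ct}w(t,X_t)$ is a nonnegative supermartingale on $[0,1]$, both for (1) and for the diffusion with semigroup $P_t$. It starts at $1$ whatever the initial law. Therefore
$$(S_1\mu)(e^{c|\cdot|^2})\le C,\qquad P_1(e^{c|\cdot|^2})(x)\le C\qquad(\mu\in\mathcal P,\ x\in\mathbb R^d).\tag{13}$$
The moment claim follows from $S_t=S_1\circ S_{t-1}$.

**Smoothing by the equilibrium semigroup.** Integrate (11) over $|y|\le1$ against the invariant measure $\mu^*$. This gives $|P_1\phi(x)|\le Ce^{c|x|^2}\|\phi\|_{L^2(\mu^*)}$. Applying (13) and then (10), we obtain
$$\|P_3\phi\|_E\le C\|P_2\phi\|_\infty\le C\|\phi\|_{L^2(\mu^*)}.$$
Let $\epsilon=\|\mu-\mu^*\|$ and $\eta=\mu P_3$. For bounded continuous $\phi$,
$$|(\eta-\mu^*)(\phi)|=|(\mu-\mu^*)(P_3\phi)|\le C\epsilon\|\phi\|_{L^2(\mu^*)}.$$
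By duality, $\eta$ has a density $\rho$ with respect to $\mu^*$, and
$$\eta(\rho)=1+\|\rho-1\|^2_{L^2(\mu^*)}\le1+C\epsilon^2.$$

**Comparison with the nonlinear flow.** Let $\mu_s=S_s\mu$. By (3) and Lemma 1, $\|b(\cdot,\mu_s)-b(\cdot,\mu^*)\|_\infty\le C\epsilon$ for $s\le3$. Girsanov's theorem gives
$$\mathrm{KL}(\mu_3,\eta)\le\frac1{4\lambda}\int_0^3\|b(\cdot,\mu_s)-b(\cdot,\mu^*)\|_\infty^2\,\mathrm ds\le C\epsilon^2.$$
Finally, use the entropy inequality $\mu_3(g)\le\mathrm{KL}(\mu_3,\eta)+\log\eta(e^g)$ with $g=\log\rho$:
$$\mathrm{KL}(\mu_3,\mu^*)=\mathrm{KL}(\mu_3,\eta)+\mu_3(\log\rho)\le2\,\mathrm{KL}(\mu_3,\eta)+\log\eta(\rho)\le C\epsilon^2.\qquad\square$$

## C COMPUTATION OF THE PARTICLE ERROR

*Proof of Lemma 4(a).* Let $\xi_i=\frac1N\big(\sum_{j\le i}\delta_{Y^j}+\sum_{j>i}\nu^j\big)\in\mathcal P$. The increment $\xi_i-\xi_{i-1}=(\delta_{Y^i}-\nu^i)/N$ is independent of $\xi_{i-1}$. It has Bochner mean zero in $\mathcal M_0$, the integral being well defined because $x\mapsto\delta_x$ is bounded and Lipschitz. After conditioning on $\xi_{i-1}$, the linear term in (8) therefore vanishes, and
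$$|\mathbb E\Psi(\xi_i)-\mathbb E\Psi(\xi_{i-1})|\le MN^{-2}\,\mathbb E\|\delta_{Y^i}-\nu^i\|^2.$$
Sum over $i$. $\square$

*Proof of Lemma 4(b).* Let $\mu_s=S_s\mu_0^N$, which is deterministic, and let
$$\mathrm dY_s^i=-b(Y_s^i,\mu_s)\,\mathrm ds+\sqrt{2\lambda}\,\mathrm dW_s^i,\qquad Y_0^i=\hat X_0^i.$$
These processes are independent. Their laws $\nu_s^i$ average to $\mu_s$, because the law of a diffusion with a given drift is linear in its initial law.

Let $\tilde Y^i$ be an independent copy of $Y^i$. By Itô's formula and (3), the drift of $|Y_s^i-\tilde Y_s^i|^2$ is at most $2B^2|Y_s^i-\tilde Y_s^i|^2+4\lambda d$. Hence, for $s\le1$,
$$\mathbb E\|\delta_{Y_s^i}-\nu_s^i\|^2\le\mathbb E|Y_s^i-\tilde Y_s^i|^2\le Cs.$$
Put $\bar\mu_s=\frac1N\sum_i\delta_{Y_s^i}$. Part (a) and the triangle inequality give, respectively,
$$|\mathbb E\Psi(\bar\mu_\epsilon)-\Psi(\mu_\epsilon)|\le CM\epsilon/N,\qquad\mathbb E\|\bar\mu_s-\mu_s\|\le C\sqrt s.\tag{14}$$

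Now let $Z_s=\frac1N\sum_i|\hat X_s^i-Y_s^i|$, so that $\|\mu_s^N-\bar\mu_s\|\le Z_s$ and $Z_0=0$. The noise cancels in each difference, so (3) gives, for almost every $s$,
$$Z_s'\le B^2Z_s+B^3\big(Z_s+\|\bar\mu_s-\mu_s\|\big).$$
By Grönwall's inequality and (14), $\mathbb EZ_\epsilon\le C\epsilon^{3/2}$. Thus $|\mathbb E\Psi(\mu_\epsilon^N)-\mathbb E\Psi(\bar\mu_\epsilon)|\le CM\epsilon^{3/2}$. Add the first bound in (14). $\square$

## D AN AUXILIARY LEMMA

This lemma shows only that the derivative in Theorem 2(i) exists. It is not used for Theorem 2(ii) or Corollary 1.

**Lemma 5.** *Fix $t>0$ and $\mu\in\mathcal P$, and let $H$ be given by (9). Then $\partial_{x_i}\partial_{y_i}H[\delta_x-\mu,\delta_y-\mu]$ exists and equals $\lim_{\epsilon,\epsilon'\to0}H[q_\epsilon^x,q_{\epsilon'}^y]$.*

*Proof.* Carry out Appendix B.2 with $\tau\le t$. For a finite signed measure $q$, define the seminorm
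$$|q|_\tau=\max_j\sup_{s\le\tau}|q(P_sh_j)|+\|qP_\tau\|_{\rm TV}+\int_0^\tau\|qP_s\|_{\rm TV}\,\mathrm ds.$$
Every integral in (12) begins with $P_{s_1}$. Hence $q((Q_s^a-P_s)\phi)=\int_0^s(qP_u)(g_u)\,\mathrm du$, where $g_u$ and its first two derivatives in $a$ are bounded in supremum norm by $C\|\phi\|_E$. It follows that $qQ_\tau^a$ and $(q(Q_s^ah_j))_{j,s}$, together with these derivatives, have norm at most $C|q|_\tau$.

The initial law enters $\Gamma$ and $S_\tau$ only through these two linear expressions. Differentiating $a=\Gamma(a,\mu)$ and $S_\tau\mu=\mu Q_\tau^a$ twice therefore gives
$$\|DS_\tau(\mu)q\|\le C|q|_\tau,\qquad\|D^2S_\tau(\mu)[q,q']\|\le C|q|_\tau|q'|_\tau.$$
Since $S_t=S_{t-\tau}\circ S_\tau$, we obtain $|H[q,q']|\le C|q|_\tau|q'|_\tau$. It remains to show that $q_\epsilon^x$ is Cauchy for $|\cdot|_\tau$ as $\epsilon\to0$.

The generator of $P_s$ has smooth coefficients, and $h_j$ is smooth. Local Schauder estimates (Ladyženskaja et al., 1968, Chapter IV, §10) give, on the unit ball around $x$,
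$$\sup_{s\le\tau}|\nabla^2P_sh_j|\le K_x,\qquad|\nabla^2P_s\phi|\le K_{s,x}\|\phi\|_\infty\quad(s>0),$$
with finite constants $K_x$ and $K_{s,x}$. By Taylor's formula, the first two terms of $|q_\epsilon^x-q_{\epsilon'}^x|_\tau$ tend to zero, and so does the integrand of the third for each $s>0$. By (10), that integrand is at most $Cs^{-1/2}$. Dominated convergence completes the proof. $\square$
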